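\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{{\mathsf T}}
\newcommand{\sL}{{\mathsf L}}
\newcommand{\D}{{\mathrm D}}
\newcommand{\de}{{\rm d}}
\newcommand{\lin}{{\rm lin}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\ot}{\overline{\theta}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\loc}[1]{[\![#1]\!]}

\title{Sigmoidal networks: the linear regime reaches the interpolation threshold}
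\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linearization of a two-layer network with $m$ neurons in dimension $d$ can
fit $n$ noisy samples, and predict well, once $md$ is slightly larger than $n$.
To transfer this to the network itself under the standard scaling, the gradient
flow theorem of Bartlett, Montanari and Rakhlin requires $md\gtrsim n^2$ for the
training error and $md\gg n^5/d^3$ for the predictions. We prove both
conclusions under the condition $md\ge n(\log d)^C$, for smooth odd activations
such as $\tanh$, Gaussian covariates and $d\le n\le d^2$. The samples are
i.i.d., and a sub-Gaussian response may depend on its covariate in any way. The
theorem allows every scaling of the output layer. For sigmoidal activations and
noisy responses its hypothesis is, up to logarithms, necessary for an
interpolating network to exist. As a consequence, the known formula for the
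test error of the neural tangent interpolant holds for trained networks of
nearly minimal size. We also remove the condition number from the general
linearization bound of the same authors.
\end{abstract}

\tableofcontents

\section{Introduction}

The neural tangent theory \cite{JGH18} explains the behavior of an
overparametrized network in two steps. First, the network trained by gradient
flow is replaced by its first-order expansion at the initialization. Second,
that linear model is analyzed by the methods of high-dimensional statistics.
For a two-layer network with $md$ trained weights, the second step works almost
down to the interpolation threshold $md=n$ \cite{MZ22}.

The first step has been far more expensive. Bartlett, Montanari and Rakhlin
\cite{BMR21} carry it out in their Theorem~5.1 for general models and in their
Theorem~5.4 for two-layer networks. With output weights of size $m^{-1/2}$, the
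latter gives vanishing training error for $m\gtrsim n^2/d$, and agreement with
the linear model on test data for $m\gg n^5/d^4$. Their formula for the test
error of the linear model (Theorem~6.5 there) concerns $m=O(d)$. So, unless the
output weights are inflated, the two steps never apply to the same network.

In this paper we close this gap, up to logarithmic factors, for sigmoidal
networks with $d\le n\le d^2$. For instance, when $n=d^{3/2}$ the two widths
above are $d^2$ and $d^{7/2}$. We replace both by $d^{1/2}(\log d)^C$, and
fewer than $d^{1/2}$ neurons cannot interpolate.

The usual argument controls the Jacobian of the network on a whole ball around
the initialization. Near the threshold this is too much to ask: within the
distance that the weights have to travel, one can saturate every neuron on a
given sample. We show instead that the actual trajectory is insensitive to any
single sample and depends stably on its starting point. Concentration over the
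initialization then provides the cancellations that a worst-case bound misses.

\subsection{Overview}

Section~\ref{sec:linear} states the main theorem, compares it with earlier
work, and shows that its hypothesis is nearly necessary. It also gives a
coupling bound for general models. Section~\ref{sec:gen} derives the test error
of the trained network, and Section~\ref{sec:future} lists what is left open.
The proofs are in Appendices~\ref{app:main} and~\ref{app:other}.

\section{The linear regime}\label{sec:linear}

We use the model of \cite[Section~5.1]{BMR21}:
\begin{equation}
f(x;\theta)=\frac{\alpha}{\sqrt m}\sum_{j=1}^m b_j\,\sigma(\ip{w_j,x}),
\qquad \theta=(w_1,\dots,w_m)\in\R^{md}.
\end{equation}
Here $\alpha>0$, $m$ is even, $b_j=1$ for $j\le m/2$, and $b_j=-1$ otherwise.
Under the initialization $\theta_0^{(1)}$ the $w_j$ are i.i.d.\ uniform on the
unit sphere. Under $\theta_0^{(2)}$ this holds for $j\le m/2$, and
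$w_{j+m/2}=w_j$. In both cases $\theta_0$ is independent of the data.

Put $f_n(\theta)=(f(x_i;\theta))_{i\le n}$ and
$\widehat L(\theta)=\|y-f_n(\theta)\|^2/(2n)$, and let $\theta_t$ solve
$\dot\theta_t=-\nabla\widehat L(\theta_t)$. The linearized model is
$f_\lin(\theta)=f(\theta_0)+\D f(\theta_0)(\theta-\theta_0)$. We write $\ot_t$
for its gradient flow, also started at $\theta_0$. Throughout,
$G\sim\mathsf N(0,1)$, $L^2$ refers to $x\sim\mathsf N(0,I_d)$, and $\|\cdot\|$
is the Euclidean or operator norm.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[$(a)$] The activation $\sigma$ is odd and not linear, it has bounded
continuous derivatives of orders $1,\dots,6$, and $\E\sigma'(G)\ne0$.
\item[$(b)$] The pairs $(x_i,y_i)$ are i.i.d., with $x_i\sim\mathsf N(0,I_d)$
and $\E\exp(y_i^2/B^2)\le2$.
\item[$(c)$] $d\le n\le d^2$, and $m\le d^{\ell}$ for a constant $\ell$.
\end{enumerate}
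\end{assumption}

Part $(a)$ covers $\tanh$, $\arctan$, ${\rm erf}$ and $\sin$. It also covers
the logistic function, since adding a constant to $\sigma$ does not change $f$.
Part $(b)$ is the data assumption of \cite[Theorem~5.4]{BMR21}. It asks for no
structure or smoothness of the regression function.

\subsection{Two-layer networks of nearly minimal size}

All our estimates are expressed through one parameter,
\begin{equation}
\rho:=\frac{1}{\oa}\sqrt{\frac{n}{md}}\,,\qquad \oa:=\frac{\alpha}{1+\alpha}.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass} there are constants $c,C_0,C_1>0$, depending only on
$\sigma,B,\ell$, with the following property. Let
$\theta_0\in\{\theta_0^{(1)},\theta_0^{(2)}\}$ and $d\ge C_0$, and suppose that
\begin{equation}\label{eq:cond}
\rho\le(\log d)^{-C_0}.
\end{equation}
Then, with probability at least $1-e^{-c(\log d)^2}$, for every $t\ge0$:
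\begin{enumerate}
\item The training error satisfies
$\widehat L(\theta_t)\le\widehat L(\theta_0)\exp(-c\,\alpha^2d\,t/n)$.
\item The predictions of the network and of the linear model satisfy
\begin{equation}\label{eq:main}
\|f(\theta_t)-f_\lin(\ot_t)\|_{L^2}
\le(\log d)^{C_1}\frac{\alpha}{\oa^2}\sqrt{\frac{n}{md}}\,.
\end{equation}
\end{enumerate}
\end{theorem}

In \cite[Theorem~5.4]{BMR21} the hypothesis and the error bound are
\begin{equation}\label{eq:old}
\frac1{\oa}\sqrt{\frac{n^2}{md}}\le c\,,\qquad
\|f(\theta_t)-f_\lin(\ot_t)\|_{L^2}\le
C\Big\{\frac{\alpha}{\oa^2}\sqrt{\frac{n^2}{md}}
+\frac1{\oa^2}\sqrt{\frac{n^5}{md^4}}\Big\},
\end{equation}
with the same rate of convergence. Thus $n^2$ becomes $n$, and the second error
term disappears. That theorem is stated for activations whose first few Hermite
coefficients are all nonzero, which formally excludes odd functions. The
condition serves only to bound the smallest singular value of the initial
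Jacobian. Lemma~\ref{lem:init}$(c)$ supplies this bound for our activations, so
\eqref{eq:old} is the benchmark for them too.

Theorem~\ref{thm:main} does not contain the earlier result. We assume oddness,
more derivatives, $n\le d^2$ and polynomial width, and our failure probability
is larger. Also, for $\theta_0^{(2)}$ the bound \eqref{eq:old} holds with
$\oa=\alpha$, which is better when $\alpha$ is very large.
Corollary~\ref{cor:general} gives a more modest improvement that applies to the
activations and sample sizes of \cite{BMR21}.

Global convergence for wide networks goes back to \cite{DZPS19}. Oymak and
Soltanolkotabi \cite{OS20} reached $md\gtrsim n^2$ for smooth activations and
$d\le n\le cd^2$, and pointed to $md\gtrsim n$ as the goal. Width of order
$n^{3/2}$, up to logarithms, suffices in \cite{SRPEC21}, where both layers are
trained. For the ReLU, \cite{Raz22} needs $m\gg n\vee(n/d)^4$. Guarantees with
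nearly $n$ parameters appear in \cite{Dan20,MZ22,BAM22}, where the dynamics is
made linear by large output weights, following \cite{COB19}. We know of no
published result that gives \eqref{eq:main} at nearly minimal width with
$\alpha$ of order one.

For sigmoidal activations, condition \eqref{eq:cond} has the right dependence
on all of $n,m,d$ and $\alpha$.

\begin{proposition}\label{prop:nec}
Let $\sigma$ be smooth, bounded and monotone, and let $n\ge d$. Let
$y_i=f^*(x_i)+\xi_i$, where $\|f^*\|_{L^2}\le B$ and the
$\xi_i\sim\mathsf N(0,\varsigma^2)$ are independent of each other and of the
covariates, with $\varsigma>0$. There is $C=C(\sigma,\varsigma)$ such that, if
$\rho\ge C\sqrt{\log n}$, then with probability tending to one as $n\to\infty$
no $\theta$ satisfies $f_n(\theta)=y$.
\end{proposition}

Exponential convergence of the flow produces an interpolating limit. So, apart
from a polylogarithmic window in $\rho$, there are just two cases: either the
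network cannot fit the data, or gradient flow fits them while staying in the
linear regime. This includes the mean field scaling $\alpha=\alpha_0/\sqrt m$
with $\alpha\le 1$, for which the window is around $\alpha_0=\sqrt{n/d}$.

\subsection{A coupling bound without the condition number}

The Jacobian $\D f_n(\theta_0)$ has condition number of order $\sqrt{n/d}$, and
a proof of \eqref{eq:main} cannot afford any power of it. The next statement
holds for an arbitrary continuously differentiable model. We write
$\sigma_{\min},\sigma_{\max}$ for the extreme singular values of
$\D f_n(\theta_0)\in\R^{n\times p}$, and $r_0=y-f_n(\theta_0)$.

\begin{proposition}\label{prop:coupling}
Suppose that $\D f_n(\theta_0)$ has rank $n$ and that, for some
$\epsilon\le1/2$,
\begin{equation}\label{eq:relative}
\|(\D f_n(\theta_t)-\D f_n(\theta_0))^\T v\|\le\epsilon\,\|\D f_n(\theta_0)^\T v\|
\qquad\text{for all }t\ge0,\ v\in\R^n.
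\end{equation}
Then, for all $t\ge0$,
\[
\|f_n(\theta_t)-f_{\lin,n}(\ot_t)\|\le5\epsilon\|r_0\|,\qquad
\|\theta_t-\ot_t\|\le16\,\epsilon\|r_0\|/\sigma_{\min}.
\]
\end{proposition}

Theorem~5.1 of \cite{BMR21} assumes $L_n\|r_0\|<\sigma_{\min}^2/4$, where $L_n$
is the Lipschitz constant of $\D f_n$, and shows that
$\|\theta_t-\theta_0\|\le2\|r_0\|/\sigma_{\min}$. Then \eqref{eq:relative}
holds with $\epsilon=2L_n\|r_0\|/\sigma_{\min}^2$, and we get
\begin{equation}
\|\theta_t-\ot_t\|\le32\,L_n\|r_0\|^2/\sigma_{\min}^3
\end{equation}
in place of their $180\,L_n\sigma_{\max}^2\|r_0\|^2/\sigma_{\min}^5$. For sharp
bounds on the outputs over a finite time horizon, see \cite{BL23}.

\begin{corollary}\label{cor:general}
Take the assumptions and the definition of $\oa$ from
\cite[Theorem~5.4]{BMR21}, and let $m\le d^\ell$. Outside a further event of
probability $e^{-c(\log d)^2}$, the second error term in \eqref{eq:old} can be
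deleted, with $C$ replaced by $(\log d)^C$.
\end{corollary}

\subsection{The role of oddness}

We indicate how \eqref{eq:relative} is obtained. Given the residual vector $r$,
each neuron follows the gradient of $g_r(w)=\sum_ir_i\sigma(\ip{w,x_i})$. Nearby
trajectories can separate only through the Hessians
$\nabla^2g_r(w_j)=\sum_ir_i\sigma''(\ip{w_j,x_i})x_ix_i^\T$. For residuals of
order one the triangle inequality bounds these by $n$, whereas we need about
$\sqrt{nd}$.

The residuals carry the signal, so their signs cannot be treated as random. We
take the cancellation from the factors $\sigma''(\ip{w_j,x_i})$. Their average
over $j$ is an odd function of $x_i$, and a leave-one-out argument shows that
it stays small during training. The deviation of one neuron from the average is
centered, by symmetry among the neurons, and it concentrates as long as the
flow is stable. Stability and the Hessian bound therefore reinforce each other.

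Several ingredients are borrowed. Stability of shallow networks through a lower
bound on the Hessian is used in \cite{RK21}, and leave-one-out trajectories in
\cite{MWCC20}. Uniform bounds on submatrices of the data appear in
\cite{Raz22}. Matrix concentration from Gaussian derivative bounds comes from
\cite{Pis86}; see also \cite{HT21}.

\section{Generalization of the trained network}\label{sec:gen}

Let $y_i=\ip{\beta_*,x_i}+\xi_i$, with $\|\beta_*\|$ bounded and independent
centered Gaussian noise of fixed variance. Let $L_{\rm ridge}$ be the excess
risk $\|\widehat\beta-\beta_*\|^2$ of
\[
\widehat\beta=\arg\min_\beta\Big\{\frac1d\sum_{i=1}^n(y_i-\ip{\beta,x_i})^2
+\gamma_{\rm eff}\|\beta\|^2\Big\},\qquad
\gamma_{\rm eff}=\frac{{\rm Var}(\sigma'(G))}{(\E\sigma'(G))^2}.
\]
A theorem of Montanari and Zhong \cite{MZ22}, in the form given in
\cite[Theorem~6.5]{BMR21}, says the following. If $d^{1/C}\le m\le Cd$,
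$n\ge d/C$ and $md\gg n$, then with high probability the minimum-norm
interpolant of the neural tangent model has excess risk
$L_{\rm ridge}+O(\sqrt{n(\log d)^{C'}/(md)})$.

\begin{corollary}\label{cor:benign}
In this setting, assume also the hypotheses of Theorem~\ref{thm:main} with
$\alpha=1$ and $\theta_0=\theta_0^{(2)}$. With high probability $\theta_t$
converges to an interpolating network $\theta_\infty$, and
\[
\|f(\theta_\infty)-\ip{\beta_*,\cdot}\|_{L^2}^2
=L_{\rm ridge}+O\Big(\sqrt{\frac{n(\log d)^{C''}}{md}}\Big).
\]
\end{corollary}

Since $L_{\rm ridge}\to0$ when $n/d\to\infty$, a $\tanh$ network with
$n(\log d)^C$ weights, trained without a penalty, overfits benignly in this
model. Its self-induced ridge penalty is the one predicted by the linearization.

\section{Conclusions and future directions}\label{sec:future}

For sigmoidal networks with at most $d^2$ samples, linearization costs only
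logarithmic factors beyond what interpolation itself requires. Three questions
remain outside our proof.

\medskip\noindent{\bf Activations with an even part.} The average of the
Hessians then contains a multiple of $\sum_ir_ix_ix_i^\T$, which has size $n$
for a quadratic target. Heuristically this triggers feature learning, so an
extension should involve a condition on the target.

\medskip\noindent{\bf Larger samples.} For $n\gg d^2$ the same heuristic applies
to the cubic part of the target, even if $\sigma$ is odd. We do not determine
the threshold in that range.

\medskip\noindent{\bf The critical window.} We have not optimized the powers of
$\log d$. For $\rho$ of order one, the argument gives no information.

\appendix

\section{Optimization near the interpolation threshold}\label{app:main}

\subsection{Preliminaries}

\noindent{\bf Conventions.} Put $\sL=\log d$ and $p=\sL^2$. Constants $c,C$
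depend only on $\sigma,B,\ell$, and $d$ is large. We write $Y\prec Z$ for
$Y\le\sL^CZ$. Only finitely many such exponents occur, and none depends on
$C_0$, which is chosen last. By \eqref{eq:cond}, any quantity that is
$\prec\rho^{1/6}$ may therefore be assumed to be at most $1/\sL$.

An event is \emph{likely} if its probability is at least $1-e^{-c\sL^2}$. An
intersection of $d^C$ such events, with a common $c$, is likely. By Markov's
inequality, it is likely that a random variable is at most $e$ times its $L^p$
norm.

\medskip\noindent{\bf Normalization.} Since $\sigma$ is odd, we can replace
$w_j$ by $b_jw_j$ and set all signs to $+1$. The initial weights are then
i.i.d.\ uniform, or consist of $m/2$ i.i.d.\ pairs $(w,-w)$. We divide outputs
and responses by $\alpha$, and use $\alpha^2t/n$ as the new time. Let
$W\in\R^{m\times d}$ and $X\in\R^{n\times d}$ have rows $w_j$ and $x_i$, and put
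\[
F(x;W)=\frac1{\sqrt m}\sum_j\sigma(\ip{w_j,x}),\qquad
s_k(x;W)=\frac1m\sum_j\sigma^{(k)}(\ip{w_j,x}),\qquad \mu_k=\E\sigma^{(k)}(G).
\]
Thus $\mu_1\ne0$ and $\mu_2=\mu_4=0$. Let $F(W),s_k(W)\in\R^n$ be the vectors of
values at the $x_i$, and let $J(W)$ be the Jacobian of $F(W)$. With
$r_t=y/\alpha-F(W_t)$ and $J_t=J(W_t)$, the flow is
\begin{equation}\label{eq:flow}
\dot W_t=J_t^\T r_t,\quad\text{that is,}\quad
\dot w_j=\frac{\nabla g_{r_t}(w_j)}{\sqrt m},\qquad
g_v(w):=\sum_iv_i\sigma(\ip{w,x_i}).
\end{equation}
We write $\Delta=W-W_0$, with rows $\Delta_j$, and
\[
\cR(x;W)=F(x;W)-F(x;W_0)-\D F(x;W_0)\Delta .
\]
Define $\Pi U=m^{-1/2}\sum_ju_j$ for $U\in\R^{m\times d}$, so that
$\Pi\Pi^\T=I_d$. A superscript $c$ means that the average over the neurons has
been subtracted. For example, $J^c=J(I-\Pi^\T\Pi)$, and
\begin{equation}\label{eq:split}
J(W)=\diag(s_1(W))\,X\,\Pi+J^c(W),\qquad \|J(W)\|\le C\|X\|.
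\end{equation}

We use the scales
\[
a=1/\oa,\qquad A=a\sqrt{n/d}=\rho\sqrt m,\qquad
\Lambda=\sqrt{md/n}=a/\rho,\qquad T=K\sL/d,
\]
where the constant $K$ is fixed in Section~\ref{sec:end}. From $a\ge1$ and
$d\le n\le d^2$ we have
\[
a\le A\wedge\Lambda,\quad m^{-1/2}\le\rho,\quad \sqrt{n/m}\le\rho\sqrt d,\quad
m^{-1/2}\vee d^{-1/2}\le\sqrt{d/n}=\Lambda/\sqrt m .
\]
All these scales lie between $d^{-C}$ and $d^C$.

\medskip\noindent{\bf Tools.} Besides standard Gaussian concentration
\cite{Ver18}, we use three facts.
\begin{itemize}
\item \emph{Matrix Chernoff bounds} \cite{Tro12}. Let $S$ be a sum of
independent positive semidefinite $N\times N$ matrices of norm at most $R$.
Then $\lambda_{\min}(S)\ge\lambda_{\min}(\E S)/2$ except with probability
$Ne^{-\lambda_{\min}(\E S)/(8R)}$. Also $\P(\|S\|\ge u)\le N2^{-u/R}$ for
$u\ge6\|\E S\|$.
\item \emph{Gaussian series} \cite{Tro12}. For a centered Gaussian
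$N_1\times N_2$ matrix $Y$, put
$\nu(Y)^2=\|\E YY^\T\|\vee\|\E Y^\T Y\|$. Then
$\P(\|Y\|\ge u)\le(N_1+N_2)e^{-u^2/(2\nu(Y)^2)}$. The functional $\nu$ is
subadditive, and multiplying $Y$ by an orthogonal projector does not increase
it.
\item \emph{The Maurey--Pisier inequality} \cite{Pis86}. Let $\omega,\omega'$
be independent standard Gaussian vectors. Let $Z$ be a locally Lipschitz map
into a finite-dimensional normed space, with derivative of polynomial growth.
Then $\E\|Z(\omega)-\E Z\|^p\le(\pi/2)^p\,\E\|\D Z(\omega)\omega'\|^p$.
\end{itemize}

\begin{lemma}\label{lem:init}
The following are likely.
\begin{enumerate}
\item[$(a)$] $\|X\|\le C\sqrt n$ and $\max_i\|x_i\|\le2\sqrt d$. Every
submatrix of $X$ with $d$ rows has norm at most $C\sqrt{d\sL}$. If $n\ge4d$,
then $X^\T X\succeq cnI$. For all $v$,
$\|\sum_iv_i(x_ix_i^\T-I)\|_F\prec d\|v\|$.
\item[$(b)$] $\|r_0\|_\infty\prec a$, $\|W_0\|\le C\Lambda$, and
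\begin{equation}\label{eq:s0}
\max_i|s_k(x_i;W_0)-\mu_k|\prec m^{-1/2}+d^{-1/2},\qquad 1\le k\le4.
\end{equation}
\item[$(c)$] $J_0J_0^\T\succeq c_0d\,I$, for a constant $c_0>0$.
\item[$(d)$] For all $U$,
$\|\D F(\cdot;W_0)U\|_{L^2}\prec n^{-1/2}(\|J_0U\|+\sqrt d\,\|U\|_F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(a)$ All claims but the last are standard; for submatrices, take a union bound
over at most $n^d$ choices. For the last, view
$(x_ix_i^\T-I)\mathbf 1\{\|x_i\|\le2\sqrt d\}$ as a vector in $\R^{d^2}$. Its
squared norm is at most $Cd^2$ and its second moment matrix is at most $2I$.
The upper Chernoff bound shows that the Gram matrix of these vectors has norm
at most $C(n+d^2\sL^2)$.

$(b)$ Given $X$, $F(x_i;W_0)$ is zero or a normalized sum of independent
centered sub-Gaussian variables. Together with the tails of $y_i$, this gives
the first claim. The second follows from $\|W_0\|\le C(1+\sqrt{m/d})$. By
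Hoeffding's inequality, $s_k(x_i;W_0)$ is within $\sL/\sqrt m$ of its mean
given $x_i$. That mean is $\mu_k+O(\sL/\sqrt d)$, because $\sigma^{(k)}$ is
Lipschitz and $\ip{w,x_i}$ has the law of $\|x_i\|g_1/\|g\|$ with
$g\sim\mathsf N(0,I_d)$.

$(c)$ We follow \cite{OS20,MZ22}; for the facts on spherical harmonics, see
\cite{GMMM21}. It is likely that
$|\ip{x_i,x_l}/d-\mathbf 1\{i=l\}|\le\sL/\sqrt d$ for all $i,l$. The function
$\sigma'$ is bounded and not constant, so it has a nonzero Hermite coefficient
of some order $k\ge5$. Let $P_k$ be the Gegenbauer polynomial with $P_k(1)=1$,
and let $N_k\asymp d^k$ be the dimension of the harmonics of degree $k$. The
degree-$k$ components of the functions $w\mapsto\sigma'(\ip{w,x_i})$ have Gram
matrix
\[
\Big(\lambda_i\lambda_l\,P_k\big(\ip{x_i,x_l}/(\|x_i\|\|x_l\|)\big)\Big)_{i,l},
\qquad
\lambda_i=\E_w\big[\sigma'(\ip{w,x_i})\sqrt{N_k}P_k(\ip{w,x_i}/\|x_i\|)\big].
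\]
The polynomial $\sqrt{N_k}P_k(\cdot/\sqrt d)$ converges coefficientwise to the
normalized Hermite polynomial. Hence the $\lambda_i$ converge uniformly to a
nonzero limit, and the off-diagonal values of $P_k$ are
$\prec d^{-k/2}\le d^{-1/2}/n$. It follows that
$\E_w[\sigma'(Xw)\sigma'(Xw)^\T]\succeq cI$. By the Schur product theorem,
$\E[J_0J_0^\T\mid X]\succeq cdI$. Finally, $J_0J_0^\T$ is an average of $m$ or
$m/2$ independent positive semidefinite matrices of norm at most $Cn$. The
lower Chernoff bound fails with probability at most
$ne^{-cmd/n}\le ne^{-c/\rho^2}$.

$(d)$ Condition on $W_0$. Let
$\phi(x)=\nabla_WF(x;W_0)\mathbf 1\{\|x\|\le2\sqrt d\}$,
$\Sigma=\E\phi\phi^\T$ and $\lambda=d\sL^2/n$. The matrices
$(\Sigma+\lambda I)^{-1/2}(\phi(x_i)\phi(x_i)^\T+\lambda I)(\Sigma+\lambda I)^{-1/2}$
have mean $I$ and norm at most $1+Cd/\lambda$. By the lower Chernoff bound, it
is likely that $\Sigma\preceq2J_0^\T J_0/n+\lambda I$. Removing the truncation
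changes $\Sigma$ by at most $e^{-cd}$ in norm.
\end{proof}

Let $\circ$ denote the entrywise product, and put
$\|v\|_\sharp=\|v\|+\sqrt d\,\|v\|_\infty$. Fix a unit vector $u$. By part
$(a)$, the $d$ largest of the numbers $\ip{x_i,u}^2$ sum to at most $Cd\sL$, so
each of the others is at most $C\sL$. This gives the first of the bounds
\begin{equation}\label{eq:had}
\|v\circ Xu\|\prec\|v\|_\sharp,\qquad \|Xu\circ Xu\|\prec d,
\end{equation}
and the second is the case $v=Xu$. By Cauchy--Schwarz and part $(a)$, for all
$v,w,w'$,
\begin{align}
\|X^\T\diag(v)X\|&\prec(\sqrt n\,\|v\|_\sharp)\wedge(d\,\|v\|),\label{eq:op}\\
\|\nabla^2g_v(w)-\nabla^2g_v(w')\|&\prec d\,\|v\|_\sharp\|w-w'\|,\label{eq:third}\\
\|X^\T\diag(v)X\|_F&\prec d\,\|v\|+\sqrt d\,\big|{\textstyle\sum_i}v_i\big|.\label{eq:frob}
\end{align}
Along the flow, $\frac{\de}{\de t}\|r_t\|^2=-2\|\dot W_t\|_F^2$. Hence, for
$t\le T$,
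\begin{equation}\label{eq:energy}
\|r_t\|\le\|r_0\|\prec a\sqrt n,\qquad
\int_0^\infty\|\dot W_s\|_F^2\,\de s\le\|r_0\|^2,\qquad
\|\Delta_t\|_F\le\sqrt T\|r_0\|\prec A.
\end{equation}
Moreover, $\|\dot W_t\|_F\le d^C$, and the functions of $W$ that we estimate are
$d^C$-Lipschitz along the trajectory. A bound that is likely for each fixed
$t\le T$ therefore extends to all $t\le T$, by a union bound over a grid of
polynomial size.

\subsection{Stability of regular trajectories}

Define the curvature seen by the neurons,
\[
h_t=m^{-1/2}\max_j\|\nabla^2g_{r_t}(w_{j}(t))\|.
\]
For $\tau\le T$, a solution of \eqref{eq:flow} is called
\emph{$(\eta,\tau)$-regular} if
\[
\int_0^\tau h_t\,\de t\le\eta,\qquad \sup_{t\le\tau}\|r_t\|_\sharp\le\eta\sqrt{md}.
\]
Note that $a\sqrt n=\rho\sqrt{md}$. The next lemma is deterministic and allows
any initial weights.

\begin{lemma}\label{lem:stab}
Let $X$ satisfy Lemma~\ref{lem:init}$(a)$, and let $W$ be $(\eta,\tau)$-regular
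with $\rho\le\eta\le\sqrt\rho$. Let $\dot W'=J(W')^\T r'$, where
$r'_t=y/\alpha+q_t-F(W'_t)$ and $q_t\in\R^n$ is continuous. Write
$\delta W=W'-W$, $\delta r=r'-r$, and
\[
R_0=\sqrt d\,\|\delta W_0\|_F,\qquad R=R_0+\sup_{t\le\tau}\|q_t\|.
\]
If $R_0\prec1$ and $R\prec A\wedge\Lambda$, then for $t\le\tau$,
\begin{equation}\label{eq:stab}
\sqrt d\,\|\delta W_t\|_F\prec R,\qquad
\sqrt d\,\max_j\|\delta w_j(t)-\delta w_j(0)\|\prec\eta R_0+R/\Lambda .
\end{equation}
If also $q\equiv0$, then $W'$ is $(\sL^C\eta,\tau)$-regular.
\end{lemma}

\begin{proof}
We argue up to the first time at which
$\sqrt d\max_j\|\delta w_j\|=\rho^{-1/4}$ or
$\sqrt d\,\|\delta W\|_F=\sqrt{\rho m}$. Let $\tilde h_t$ be the supremum of
$m^{-1/2}\|\nabla^2g_{r_t}(w)\|$ over the segments $[w_j,w_j']$, $j\le m$. By
\eqref{eq:third},
\begin{equation}\label{eq:htilde}
\int_0^t\tilde h_s\,\de s\prec
\eta\Big(1+\sqrt d\,\sup_{s\le t}\max_j\|\delta w_j(s)\|\Big)\prec\rho^{1/4}.
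\end{equation}
Subtracting the two equations gives
\begin{equation}\label{eq:diff}
\sqrt m\,\delta\dot w_j=\nabla g_r(w_j')-\nabla g_r(w_j)+\nabla g_{\delta r}(w_j').
\end{equation}
By Taylor's formula, $J(W')\delta W=q-\delta r+E$, where
$|E_i|\le Cm^{-1/2}\sum_j\ip{\delta w_j,x_i}^2$. By \eqref{eq:had},
$\|E\|\prec dm^{-1/2}\|\delta W\|_F^2\le\sqrt{\rho d}\,\|\delta W\|_F$. Therefore
\begin{align*}
\frac{\de}{\de t}\|\delta W\|_F^2
&\le2\tilde h\|\delta W\|_F^2+2\ip{\delta r,q-\delta r+E}\\
&\le(2\tilde h+\sL^C\rho d)\|\delta W\|_F^2-\|\delta r\|^2+2\|q\|^2 .
\end{align*}
The coefficient of $\|\delta W\|_F^2$ has integral at most $1$. By Gr\"onwall's
inequality,
\[
\|\delta W_t\|_F^2+\int_0^t\|\delta r_s\|^2\de s\prec R^2/d,
\qquad\text{and so}\qquad \int_0^t\|\delta r_s\|\,\de s\prec R/d .
\]
Next, \eqref{eq:diff} gives
$\|\delta\dot w_j\|\le\tilde h\|\delta w_j\|+C\sqrt{n/m}\,\|\delta r\|$, and the
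last term has integral $\prec R/(\Lambda\sqrt d)$. Hence
$\sqrt d\,\|\delta w_j\|\prec R_0+R/\Lambda\prec1$. Since also
$R\prec\rho\sqrt m$, neither stopping level is reached. Now \eqref{eq:htilde}
improves to $\int\tilde h\prec\eta$, and integrating the bound on
$\|\delta\dot w_j\|$ completes \eqref{eq:stab}.

If $q\equiv0$, then $R\prec1$. By \eqref{eq:op}, the curvature of $W'$ is at
most $\tilde h+\sL^Cd\|\delta r\|/\sqrt m$, which has integral
$\prec\eta+m^{-1/2}\prec\eta$. Also
$\|\delta r\|_\sharp\le Cd\|\delta W\|_F\prec\sqrt d\le\eta\sqrt{md}$.
\end{proof}

\subsection{Leaving out one sample}

\begin{lemma}\label{lem:loo}
There is a likely event on which the following holds. Suppose that the flow is
$(\sqrt\rho,\tau)$-regular and that $\sup_{t\le\tau}\|\Delta_t\|\le M$, where
$a\le M\le\Lambda$. Then, for $t\le\tau$ and $1\le k\le4$,
\begin{gather}
\max_i\|\Delta_tx_i\|\prec A,\qquad \|r_t\|_\sharp\prec a\sqrt n,\label{eq:loo1}\\
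\max_i|s_k(x_i;W_t)-s_k(x_i;W_0)-\kappa_{k,t}|\prec M/\sqrt m,\label{eq:loo2}\\
\max_i|\cR(x_i;W_t)|+\|\cR(\cdot;W_t)\|_{L^2}\prec\rho M+a\max_j\|\Delta_j(t)\|.\label{eq:loo3}
\end{gather}
Here the $\kappa_{k,t}$ are numbers with $|\kappa_{k,t}|\prec\rho$ and
$\kappa_{2,t}=\kappa_{4,t}=0$.
\end{lemma}

\begin{proof}
First fix $W_0$ and $W$ with $\|W_0\|\le C\Lambda$ and $\|\Delta\|_F\prec A$,
and let $x\sim\mathsf N(0,I_d)$. For $0\le k\le4$, put
$\psi_k(x;W)=s_k(x;W)-s_k(x;W_0)$ and $\kappa_k(W)=\E_x\psi_k(x;W)$. Then
$|\kappa_k(W)|\le C\|\Delta\|_F/\sqrt m\prec\rho$. By oddness, $\kappa_k=0$ for
even $k$, and $\E_x\cR=0$. With
$z_k=\sigma^{(k+1)}(Wx)-\sigma^{(k+1)}(W_0x)$, we have
\begin{align*}
m\,\nabla_x\psi_k&=\Delta^\T\sigma^{(k+1)}(Wx)+W_0^\T z_k,\\
\sqrt m\,\nabla_x\cR&=\Delta^\T z_0+W_0^\T\big(z_0-\sigma''(W_0x)\circ\Delta x\big).
\end{align*}
Here $\|z_k\|\le C\|\Delta x\|$, and the last bracket has norm at most
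$C\|\Delta x\|_\infty\|\Delta x\|$. In $L^{2p}$, the variables $\|\Delta x\|$
and $\|\Delta x\|_\infty$ have norms $\prec A$ and $\prec\max_j\|\Delta_j\|$.
Since $\Lambda A/\sqrt m=a$, the Maurey--Pisier inequality gives
\begin{equation}\label{eq:fresh}
\sqrt m\,\|\psi_k-\kappa_k\|_{L^p}\prec\|\Delta\|+a,\qquad
\|\cR\|_{L^p}\prec\rho\|\Delta\|+a\max_j\|\Delta_j\|.
\end{equation}
This already proves the $L^2$ part of \eqref{eq:loo3}.

Let $W^{(i)}$ be the flow from $W_0$ with sample $i$ deleted from
\eqref{eq:flow}. The pair $(W_0,W^{(i)})$ is independent of $x_i$, and
$W^{(i)}$ obeys \eqref{eq:energy}. So it is likely that, for all $i$ and
$t\le T$, we have $\|\Delta^{(i)}_tx_i\|\prec A$ and the bounds
\eqref{eq:fresh} hold pointwise at $x=x_i$, $W=W_t^{(i)}$. We add $a\rho$ to the
second bound to absorb the error from the time grid. We work on this event and
that of Lemma~\ref{lem:init}.

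The flow $W^{(i)}$ has the form considered in Lemma~\ref{lem:stab}, with
$R_0=0$. The vector $q_t$ has one nonzero entry, equal to
$F(x_i;W_t^{(i)})-y_i/\alpha$. The case $k=0$ of \eqref{eq:fresh} gives
$\|q_t\|\prec a+\|\Delta_t^{(i)}\|$. Put $\delta W=W^{(i)}-W$. As long as
$\|\delta W\|_F\le M$, we have $\|q_t\|\prec M\wedge A$, and
Lemma~\ref{lem:stab} yields
\[
\sqrt d\,\|\delta W_t\|_F\prec M\wedge A,\qquad
\max_j\|\delta w_j(t)\|\prec M/\Lambda=\rho M/a .
\]
In particular $\|\delta W\|_F$ never reaches $M$. These bounds thus hold on
$[0,\tau]$, and $\|\delta W_tx_i\|\prec M\wedge A$.

It remains to pass from $W^{(i)}$ to $W$. We get $\|\Delta_tx_i\|\prec A$, and
hence $|r_{t,i}|\le|r_{0,i}|+C\|\Delta_tx_i\|\prec A$. This proves
\eqref{eq:loo1}. The changes in $\psi_k(x_i;\cdot)$ and in $\kappa_k$ are at
most $C(\|\delta Wx_i\|+\|\delta W\|_F)/\sqrt m$. This proves \eqref{eq:loo2},
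with $\kappa_{k,t}=\kappa_k(W_t)$. The change in $\cR(x_i;\cdot)$ is at most
\[
Cm^{-1/2}(\|\Delta x_i\|+\|\Delta^{(i)}x_i\|)\,\|\delta Wx_i\|\prec\rho M,
\]
which proves \eqref{eq:loo3}.
\end{proof}

\subsection{Concentration over the initialization}

Generate $W_0$ by normalizing the rows of a standard Gaussian matrix $\omega$
with $m$ rows, or with $m/2$ rows for the paired initialization. Let $\cE$ be
the likely event that the conclusions of Lemmas~\ref{lem:init}
and~\ref{lem:loo} hold and that every row of $\omega$ has norm at least
$\sqrt d/2$. By Markov's inequality, it is likely that the data are such that
$\cE$ is conditionally likely. \emph{From now on we fix such data, and all
probabilities refer to $\omega$.}

Consider the group of row permutations of $\omega$, together with sign changes
of rows in the paired case. It acts by isometries and preserves the Gaussian
law. It permutes the neurons transitively, and leaves $r_t$ and $\cE$
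unchanged. Call a matrix-valued function $Z(\omega)$ \emph{balanced} if its
average over every orbit is zero. If $Z_j$ is a fixed function of
$(w_j(0),w_j(t),r_t)$, then $Z_j-m^{-1}\sum_lZ_l$ is balanced, and so is any
matrix built from such blocks.

We write $\partial Z=\D Z(\omega)\omega'$. The quantities $\Cov(\partial Z)$ and
$\nu(\partial Z)$ are computed over the Gaussian direction $\omega'$, with
$\omega$ fixed.

Let $\rho\le\eta\le\rho^{2/3}$ and $a\le M\le\Lambda$. A set $\cG\subseteq\cE$
is \emph{$(\eta,M,\tau)$-good} if it is invariant under the group,
$\P(\cG)\ge1/2$, and on $\cG$ the flow is $(\eta,\tau)$-regular with
$\sup_{t\le\tau}\|\Delta_t\|\le M$. Given such a set, define
\[
\cN=\{\omega:{\rm dist}(\omega,\cG)<\sL^2\},\qquad
\loc{Z}=\big(\E\,\|Z\|^p\mathbf 1_{\cN}\big)^{1/p}.
\]
Taking a maximum over $d^C$ variables costs at most a factor $2$ in this norm.

\begin{lemma}\label{lem:local}
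Let $\cG$ be $(\eta,M,\tau)$-good and let $t\le\tau$.
\begin{enumerate}
\item[$(a)$] On $\cN$, the bounds \eqref{eq:s0}, \eqref{eq:energy},
\eqref{eq:loo1} and \eqref{eq:loo2} hold, $\int_0^\tau h_s\de s\le1$, and
\[
\|\Cov(\partial W_t)\|\prec1/d,\qquad
\max_j\|\Cov(\partial\Delta_j(t))\|\prec\eta^2/d .
\]
\item[$(b)$] Let $Z$ be balanced and continuously differentiable on $\cN$.
Suppose that its dimensions, its norm and the norm of its derivative are at
most $d^C$ there. Then $\loc{Z}\prec\loc{\nu(\partial Z)}+e^{-c\sL^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(a)$ On $\cN$ all rows of $\omega$ have norm at least $\sqrt d/4$, so the map
$\omega\mapsto W_0$ is smooth and $C/\sqrt d$-Lipschitz there. Compare a point
of $\cN$ with a point of $\cG$ within distance $\sL^2$. By
Lemma~\ref{lem:stab}, $\|\delta W_t\|_F\prec d^{-1/2}$. Thus $\Delta_tx_i$
changes by $\prec1$, each $s_k(x_i;W_t)$ changes by $\prec m^{-1/2}$, and
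$\|\delta r_t\|_\sharp\prec\sqrt d$. The listed bounds absorb these changes.

The same lemma shows that the flow is $(\sL^C\eta,\tau)$-regular at every point
of $\cN$, and $\sL^C\eta\le\sqrt\rho$. Apply the lemma again at such a point,
with an infinitesimal change $V$ of $W_0$. The derivative of $W_t$ has norm
$\prec\|V\|_F$. That of $\Delta_j(t)$ has norm
$\prec(\eta+1/\Lambda)\|V\|_F\prec\eta\|V\|_F$. This gives the covariance
bounds.

$(b)$ Let $\chi$ be a $1$-Lipschitz function of ${\rm dist}(\omega,\cG)$ with
values in $[0,1]$, equal to $1$ up to distance $\sL^2/2$ and to $0$ beyond
$3\sL^2/4$. It is invariant, so $\E[\chi Z]=0$. Apply the Maurey--Pisier
inequality to $\chi Z$, and then the bound on Gaussian series for fixed
$\omega$. The term $\chi\,\partial Z$ contributes $\prec\loc{\nu(\partial Z)}$.
The terms $Z\,\partial\chi$ and $(\mathbf 1_\cN-\chi)Z$ vanish unless
${\rm dist}(\omega,\cG)\ge\sL^2/2$. By Gaussian isoperimetry this has
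probability at most $e^{-\sL^4/8}$, so they contribute at most
$d^Ce^{-\sL^2/8}$.
\end{proof}

The term $e^{-c\sL^2}$ is smaller than every scale in use, and we drop it.

\begin{lemma}\label{lem:jac}
Let $\cG$ be $(\eta,M,\tau)$-good and let $t\le\tau$. Then
\begin{gather}
\loc{J_t^c}\prec\sqrt d,\qquad
\loc{J_t^c-J_0^c}\prec(\eta+M/\Lambda)\sqrt d,\label{eq:jac}\\
\loc{\Delta_t^c}\prec\eta\Lambda,\qquad
\loc{\max_j\|\Delta_j(t)\|}\prec\eta.\label{eq:delta}
\end{gather}
\end{lemma}

\begin{proof}
We begin with a variance computation. Let $\Gamma\in\R^{m\times d}$ be centered
Gaussian with rows $\gamma_j$, and suppose that $\|\Cov(\Gamma)\|\prec1/d$ and
$\|\Cov(\gamma_j)\|\prec\lambda^2/d$. Let $P\in\R^{n\times m}$ have entries of
size at most $C/\sqrt m$, and let $\|P\|_{\rm row}$ be its largest row norm.
Define $Y_1(P,\Gamma)\in\R^{n\times m}$ to have entries
$P_{ij}\ip{x_i,\gamma_j}$, and $Y_2(P,\Gamma)\in\R^{n\times md}$ to have blocks
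$P_{ij}\ip{x_i,\gamma_j}x_i^\T$. For unit $v\in\R^n$, $u\in\R^m$ and
$U\in\R^{md}$, using \eqref{eq:frob} in the third line,
\begin{align*}
\E\|Y_1^\T v\|^2&\prec\frac{\lambda^2}d\sum_j\Big\|\sum_iv_iP_{ij}x_i\Big\|^2
\prec\lambda^2\frac nd\|P\|_{\rm row}^2,\\
\E\|Y_1u\|^2&\prec\frac1d\sum_{i,j}P_{ij}^2u_j^2\|x_i\|^2\prec\frac nm,\\
\E\|Y_2^\T v\|^2&\prec\frac{\lambda^2}d\sum_j\Big\|\sum_iv_iP_{ij}x_ix_i^\T\Big\|_F^2
\prec\lambda^2\big(d\|P\|_{\rm row}^2+\|P\|^2\big),\\
\E\|Y_2U\|^2&\prec\frac1d\sum_{i,j}P_{ij}^2\ip{x_i,U_j}^2\|x_i\|^2\prec\frac nm .
\end{align*}
Since $n\le d^2$ and $n/m\le\rho^2d$, we obtain
\begin{equation}\label{eq:nu}
\nu(Y_1)\prec(\lambda\|P\|_{\rm row}+\rho)\sqrt d,\qquad
\nu(Y_2)\prec(\lambda\|P\|_{\rm row}+\rho)\sqrt d+\lambda\|P\|.
\end{equation}

Put $Q_t=m^{-1/2}\sigma''(XW_t^\T)$ and $P_t=m^{-1/2}\sigma'''(XW_t^\T)$. Then
$\partial Q_t=Y_1(P_t,\partial W_t)$ and $\partial J_t=Y_2(Q_t,\partial W_t)$.
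The matrices $Q_t^c$ and $J_t^c$ are balanced. Lemma~\ref{lem:local} and
\eqref{eq:nu} with $\lambda=1$ give $\loc{Q_t^c}\prec\sqrt d$. By \eqref{eq:s0}
and \eqref{eq:loo2}, $\|Q_t-Q_t^c\|=\|s_2(W_t)\|\prec\sqrt d$ on $\cN$. Hence
$\loc{Q_t}\prec\sqrt d$, and a second application gives
$\loc{J_t^c}\prec\sqrt d$.

For the increments, write
\begin{align*}
\partial(Q_t-Q_0)&=Y_1(P_t,\partial\Delta_t)+Y_1(P_t-P_0,\partial W_0),\\
\partial(J_t-J_0)&=Y_2(Q_t,\partial\Delta_t)+Y_2(Q_t-Q_0,\partial W_0).
\end{align*}
In the first term of each line, $\lambda=\eta$. In the second, $\lambda=1$ and
the row norms are at most $C\max_i\|\Delta_tx_i\|/\sqrt m\prec\rho$. The first
line thus gives $\loc{Q_t^c-Q_0^c}\prec\eta\sqrt d$. By \eqref{eq:loo2},
$\|s_2(W_t)-s_2(W_0)\|\prec M\sqrt{n/m}=\sqrt d\,M/\Lambda$, so
$\loc{Q_t-Q_0}\prec(\eta+M/\Lambda)\sqrt d$. The second line now gives
\[
\loc{J_t^c-J_0^c}\prec\eta\sqrt d+\eta\loc{Q_t}+\loc{Q_t-Q_0},
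\]
which completes \eqref{eq:jac}.

Finally, for unit $u\in\R^d$ and $v\in\R^m$ we have
$\E\|\partial\Delta_tu\|^2\prec m\eta^2/d\le\eta^2\Lambda^2$ and
$\E\|\partial\Delta_t^\T v\|^2\prec1\le\eta^2\Lambda^2$. This bounds
$\loc{\Delta^c_t}$. Each row of $\Delta_t^c$ is balanced, and its derivative
has $\nu\prec\eta$. The average row of $\Delta_t$ has norm at most
$\|\Delta_t\|_F/\sqrt m\prec\rho$. This proves \eqref{eq:delta}.
\end{proof}

\subsection{An estimate on the curvature}

The bound in the next lemma does not involve $\eta$ or $M$. This is what will
let the argument close.

\begin{lemma}\label{lem:curv}
If $\cG$ is $(\eta,M,\tau)$-good, then $\loc{\int_0^\tau h_t\,\de t}\prec\rho$.
\end{lemma}

\begin{proof}
We work on $\cN$ with $0<t\le\tau$. Note that $\sqrt d\prec t^{-1/2}$.

\medskip\noindent{\bf Derivative of the residual.} Let $N_t$ be the operator
norm of the derivative of $r_t$ with respect to $W_0$. We claim that
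\begin{equation}\label{eq:N}
\loc{N_t}\prec t^{-1/2},\qquad \|\dot W_t\|_F\prec a\sqrt{n/t}.
\end{equation}
The derivative $U_t$ of $W_t$ in a unit direction solves
\[
\dot U=-J_t^\T J_tU+H_tU,
\]
where $H_t$ is block diagonal with norm $h_t$. As $\int h\le1$, the norm of a
solution grows by at most a factor $e$ on any subinterval of $[0,\tau]$. The
velocity $\dot W_t$ solves the same equation. Hence
$t\|\dot W_t\|_F^2\le e^2\int_0^t\|\dot W_s\|_F^2\de s$, and
\eqref{eq:energy} gives the second claim.

The derivative of $r_t$ is $-J_tU_t$. If $n<4d$, this gives $N_t\le C\sqrt d$.
Otherwise, put $S_t=\diag(s_1(W_t))$ and $\zeta_t=\Pi U_t$. By
\eqref{eq:split},
\[
\dot\zeta=-X^\T S_t^2X\zeta-X^\T S_tJ_t^cU+\Pi H_tU .
\]
By \eqref{eq:s0} and \eqref{eq:loo1}, the diagonal entries of $S_t$ are
$\mu_1+o(1)$, so $X^\T S_t^2X\succeq cnI$. By \eqref{eq:op},
$h_t\prec an/\sqrt m\le\sqrt{nd}$. Therefore
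\[
\|\zeta_t\|\prec e^{-cnt}+\sqrt n\int_0^te^{-cn(t-s)}\big(\|J_s^c\|+\sqrt d\big)\de s,
\]
uniformly over the direction. We have
$\|J_tU_t\|\le C\sqrt n\|\zeta_t\|+C\|J_t^c\|$. Minkowski's inequality and
\eqref{eq:jac} give $\loc{N_t}\prec\sqrt n\,e^{-cnt}+\sqrt d\prec t^{-1/2}$.

\medskip\noindent{\bf Averages over the neurons.} At time $t$, define a matrix,
a vector and a scalar by
\[
Z_j^{(2)}=X^\T\diag\big(r\circ\sigma''(Xw_j)\big)X,\quad
Z_j^{(3)}=X^\T\big(r\circ\sigma'''(Xw_j)\big),\quad
Z_j^{(4)}=\ip{r,\sigma^{(4)}(Xw_j)}.
\]
Then $\sqrt m\,h_t=\max_j\|Z_j^{(2)}\|$. The average $\overline Z^{(k)}$ over
$j$ is obtained by replacing $\sigma^{(k)}(Xw_j)$ with $s_k(W_t)$. By
\eqref{eq:s0} and \eqref{eq:loo2}, every entry of $s_k(W_t)$ differs from
$\mu_k+\kappa_{k,t}$ by $\prec\sqrt{d/n}$.

For $k=2,4$ this constant is zero. So \eqref{eq:op} and Cauchy--Schwarz give
$\|\overline Z^{(k)}\|\prec\sqrt d\,\|r\|_\sharp$. For $k=3$ we get
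$\|\overline Z^{(3)}\|\prec\|X^\T r\|+\sqrt d\,\|r\|$. We also have
$\Pi\dot W_t=X^\T(s_1(W_t)\circ r)$ and $|\mu_1+\kappa_{1,t}|\ge c$, whence
$\|X^\T r\|\prec\|\dot W_t\|_F+\sqrt d\,\|r\|$. With \eqref{eq:loo1} and
\eqref{eq:N}, this shows that
\begin{equation}\label{eq:avg}
\|\overline Z^{(k)}\|\prec a\sqrt{n/t},\qquad k=2,3,4.
\end{equation}

\medskip\noindent{\bf Fluctuations.} With the convention $Z_j^{(5)}=0$, we
claim that
\begin{equation}\label{eq:chain}
\nu(\partial Z_j^{(k)})\prec\sqrt n\,N_t+\sqrt d\,\|r\|_\sharp+\|Z_j^{(k+1)}\|,
\qquad k=2,3,4.
\end{equation}
Each derivative has one part coming from $\partial r$ and one from
$\partial w_j$. Their covariances have norms at most $CN_t^2/d$ and $\prec1/d$,
respectively. Below, suprema are over unit $u\in\R^d$. For $k=4,3,2$, the first
part has $\nu^2$ at most $CN_t^2/d$ times
\[
n,\qquad \|X\|_F^2,\qquad \sup_u\sum_i\ip{x_i,u}^2\|x_i\|^2,
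\]
and each of these is at most $Cnd$. The second part has $\nu^2\prec1/d$ times
\begin{gather*}
\big\|X^\T(r\circ\sigma^{(5)}(Xw_j))\big\|^2,\qquad
\big\|X^\T\diag(r\circ\sigma^{(4)}(Xw_j))X\big\|_F^2,\\
\sup_u\big\|X^\T\diag(r\circ\sigma'''(Xw_j)\circ Xu)X\big\|_F^2 .
\end{gather*}
The first of these is at most $Cn\|r\|^2\le Cd^2\|r\|^2$. By \eqref{eq:frob},
the second is $\prec d^2\|r\|^2+d|Z_j^{(4)}|^2$. By \eqref{eq:frob} and
\eqref{eq:had}, the third is $\prec d^2\|r\|_\sharp^2+d\|Z_j^{(3)}\|^2$. This
proves \eqref{eq:chain}.

The difference $Z_j^{(k)}-\overline Z^{(k)}$ is balanced, and its derivative
has $\nu\le2\max_l\nu(\partial Z_l^{(k)})$. Apply Lemma~\ref{lem:local}$(b)$
for $k=4$, then $k=3$, then $k=2$. By \eqref{eq:N}--\eqref{eq:chain}, each step
gives $\loc{\max_j\|Z_j^{(k)}\|}\prec a\sqrt{n/t}$. Therefore
\[
\loc{\textstyle\int_0^\tau h_t\,\de t}\le\int_0^\tau\loc{h_t}\,\de t
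\prec a\sqrt{nT/m}\prec\rho.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:end}

\noindent{\bf The flow is regular up to time $T$.} Let $\cG_\tau$ be the subset
of $\cE$ on which the flow is $(\rho^{2/3},\tau)$-regular and
$\sup_{t\le\tau}\|\Delta_t\|\le\Lambda$. Then $\cG_0=\cE$. Suppose that
$\P(\cG_\tau)\ge3/4$. We show that on $\cG_\tau$, outside a set of probability
$e^{-c\sL^2}$, for all $t\le\tau$,
\begin{equation}\label{eq:improved}
\int_0^\tau h_s\,\de s\prec\rho,\qquad \|r_t\|_\sharp\prec\rho\sqrt{md},\qquad
\max_j\|\Delta_j(t)\|\prec\rho,\qquad \|\Delta_t\|\prec a .
\end{equation}
The constants here do not depend on $\tau$.

The set $\cG_\tau$ is $(\rho^{2/3},\Lambda,\tau)$-good, so the first two bounds
follow from Lemma~\ref{lem:curv} and \eqref{eq:loo1}. The subset on which they
hold is $(\sL^C\rho,\Lambda,\tau)$-good. Applying \eqref{eq:delta} to that
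subset gives the third bound, and also $\|\Delta_t^c\|\prec a$.

Since $\|\Delta_t\|\le\|\Delta_t^c\|+\|\Pi\Delta_t\|$, it remains to bound
$\Pi\Delta_t$. We have $J_0\Delta_t=r_0-r_t-(\cR(x_i;W_t))_{i\le n}$. So
\eqref{eq:loo3} with $M=\Lambda$ gives $\|J_0\Delta_t\|\prec a\sqrt n$. By
Lemma~\ref{lem:init}$(d)$ and \eqref{eq:energy},
$\|\D F(\cdot;W_0)\Delta_t\|_{L^2}\prec a$. Gaussian integration by parts gives
\[
\E_x\big[x\,\D F(x;W_0)\Delta_t\big]
=\mu_1\Pi\Delta_t+\frac{\mu_3}{\sqrt m}\sum_j\ip{w_j(0),\Delta_j(t)}\,w_j(0).
\]
The left side has norm $\prec a$ by Bessel's inequality. The last term has norm
at most $C\|W_0\|\|\Delta_t\|_F/\sqrt m\prec a$. As $\mu_1\ne0$, we get
$\|\Pi\Delta_t\|\prec a$, and \eqref{eq:improved} is proved.

Under \eqref{eq:improved}, each of the three quantities defining $\cG_\tau$ is
below half of its threshold. These quantities change at rate at most $d^C$, so
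$\omega\in\cG_{\tau'}$ for $\tau'=(\tau+d^{-C'})\wedge T$. Thus
$\P(\cG_{\tau'})\ge\P(\cG_\tau)-e^{-c\sL^2}$. After polynomially many steps we
find that $\cG_T$ is likely, and that \eqref{eq:improved} is likely with
$\tau=T$.

\medskip\noindent{\bf The Jacobian.} We now have a likely
$(\sL^C\rho,\sL^Ca,T)$-good set. By \eqref{eq:jac}, it is likely that
$\|J_t^c-J_0^c\|\prec\rho\sqrt d$ for all $t\le T$. Combining this with
\eqref{eq:split} and with \eqref{eq:loo2} for $M\prec a$, we get
\[
\|(J_t-J_0)^\T v\|\prec\rho\sqrt d\,\|v\|+|\kappa_{1,t}|\,\|X^\T v\|
+a\sqrt{n/m}\,\|v\|\prec\rho\big(\sqrt d\,\|v\|+\|X^\T v\|\big).
\]
On the other hand, $\Pi J_0^\T v=X^\T(s_1(W_0)\circ v)$, so \eqref{eq:s0} gives
$\|X^\T v\|\prec\|J_0^\T v\|+\sqrt d\,\|v\|$. By Lemma~\ref{lem:init}$(c)$,
$\sqrt d\,\|v\|\le C\|J_0^\T v\|$. Together with \eqref{eq:loo3}, this shows
that for all $t\le T$ and all $v$,
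\begin{equation}\label{eq:final}
\|(J_t-J_0)^\T v\|\prec\rho\,\|J_0^\T v\|,\qquad
\max_i|\cR(x_i;W_t)|+\|\cR(\cdot;W_t)\|_{L^2}\prec a\rho .
\end{equation}

\medskip\noindent{\bf Training error.} As long as
$\|(J_t-J_0)^\T v\|\le\|J_0^\T v\|/2$ for all $v$, we have
$J_tJ_t^\T\succeq c_0dI/4$, and so
\begin{equation}\label{eq:decay}
\|r_t\|\le\|r_0\|e^{-c_0dt/4}.
\end{equation}
For such $t\ge T$, integrating $\|\dot W_t\|_F\le C\sqrt n\|r_t\|$ gives
$\|W_t-W_T\|_F\le C\sqrt{md}\,d^{-c_0K/4}$. The maps $J(W)$, $\cR(x_i;W)$ and
$\cR(\cdot;W)\in L^2$ are $Cd^2$-Lipschitz in $W$, and $\rho\ge d^{-\ell/2}$.
Choose $K$ large in terms of $c_0$ and $\ell$. Then these maps change by at
most $\rho$ after time $T$. By continuity, \eqref{eq:final} and
\eqref{eq:decay} hold for all $t\ge0$. In the original time scale,
\eqref{eq:decay} is the first claim of the theorem.

\medskip\noindent{\bf Predictions.} Let $\overline W_t$ and $\overline r_t$ be
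the linearized flow and its residual, and put $U=W_t-\overline W_t$. By
\eqref{eq:final} and Proposition~\ref{prop:coupling},
$\|r_t-\overline r_t\|\prec\rho a\sqrt n$ and $\|U\|_F\prec\rho A$. The
difference between the two predictors is
\[
\cR(\cdot;W_t)+\D F(\cdot;W_0)U .
\]
On the sample it equals $\overline r_t-r_t$, so $\|J_0U\|\prec\rho a\sqrt n$.
By Lemma~\ref{lem:init}$(d)$ and \eqref{eq:final}, the difference has $L^2$
norm $\prec a\rho$. Multiplying by $\alpha$ gives \eqref{eq:main}. \qed

\section{The coupling bound and consequences}\label{app:other}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
Put $J_t=\D f_n(\theta_t)$, and rescale time so that $\dot\theta=J_t^\T r$. Let
$\overline r$ be the residual of the linear model, and $z=r-\overline r$. By
\eqref{eq:relative}, $\|J_0^\T r\|\le2\|\dot\theta\|$, and
\[
|\ip{z,(J_tJ_t^\T-J_0J_0^\T)r}|\le(2\epsilon+\epsilon^2)\|J_0^\T z\|\|J_0^\T r\|
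\le5\epsilon\|J_0^\T z\|\|\dot\theta\|.
\]
Since $\dot z=-J_0J_0^\T z-(J_tJ_t^\T-J_0J_0^\T)r$, it follows that
$\frac{\de}{\de t}\|z\|^2\le-\|J_0^\T z\|^2+25\epsilon^2\|\dot\theta\|^2$.
With $\lambda=\sigma_{\min}^2/4$, we get
\[
\frac{\de}{\de t}\big(e^{\lambda t}\|r\|^2\big)\le-e^{\lambda t}\|\dot\theta\|^2,
\qquad
\frac{\de}{\de t}\big(e^{\lambda t}\|z\|^2\big)\le
e^{\lambda t}\Big(25\epsilon^2\|\dot\theta\|^2-\frac34\|J_0^\T z\|^2\Big).
\]
The first inequality gives $\int_0^\infty e^{\lambda t}\|\dot\theta\|^2\le\|r_0\|^2$.
As $z_0=0$, the second then gives $\|z_t\|\le5\epsilon\|r_0\|$ and
$\int_0^\infty e^{\lambda t}\|J_0^\T z\|^2\le36\epsilon^2\|r_0\|^2$. The
derivative of $\theta_t-\ot_t$ is $J_0^\T z+(J_t-J_0)^\T r$, which has norm at
most $\|J_0^\T z\|+2\epsilon\|\dot\theta\|$. By Cauchy--Schwarz, its integral
is at most $8\epsilon\|r_0\|/\sqrt\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
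On the event of \cite[Lemma~5.3]{BMR21} we have
$\|r_0\|\le C(\alpha/\oa)\sqrt n$, $\sigma_{\min}\ge c\alpha\sqrt d$,
$L_n\le C\alpha\sqrt{nd/m}$ and ${\rm Lip}(\D f)\le C\alpha\sqrt{d/m}$. So
Proposition~\ref{prop:coupling} applies with
\[
\epsilon=2L_n\|r_0\|/\sigma_{\min}^2\le C\oa^{-1}\sqrt{n^2/(md)}.
\]
Since $\|\theta_t-\theta_0\|\le2\|r_0\|/\sigma_{\min}$, the remainder
$f(\theta_t)-f_\lin(\theta_t)$ has Euclidean norm at most $\epsilon\|r_0\|$ on
the sample. Its $L^2$ norm is at most $C\alpha\oa^{-2}\sqrt{n^2/(md)}$. Thus
$U=\theta_t-\ot_t$ satisfies $\|\D f_n(\theta_0)U\|\le6\epsilon\|r_0\|$ and
$\alpha\sqrt d\,\|U\|\le C\epsilon\|r_0\|$. The proof of
Lemma~\ref{lem:init}$(d)$ uses only that $\sigma'$ is bounded and that $n,m$
are polynomial in $d$. It gives
$\|\D f(\theta_0)U\|_{L^2}\prec\epsilon\|r_0\|/\sqrt n\le C\epsilon\alpha/\oa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
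If $\alpha\ge1$, then $\oa\ge1/2$ and the hypothesis forces $md<n$. Given $X$,
the image of the smooth map $f_n:\R^{md}\to\R^n$ is Lebesgue null, while $y$
has a density.

If $\alpha<1$, then $\alpha^2md\le4n/\rho^2$. Up to an additive constant, which
cancels in $f$, the function $\sigma$ is a mixture of indicators of half-lines
with total mass at most $2\|\sigma\|_\infty$. Affine half-spaces cut out at
most $(n+1)^{d+1}$ subsets of the sample. By a union bound, with probability
tending to one,
\[
\sup_\theta\ip{\xi,f_n(\theta)}\le C'\varsigma\,\alpha\sqrt m\sqrt{nd\log n}
\le2C'\varsigma\,n\sqrt{\log n}/\rho .
\]
For $C$ large this is less than $\varsigma^2n/2$. On the other hand,
$\ip{\xi,y}\ge\varsigma^2n/2$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:benign}]
By \eqref{eq:decay} the trajectory has finite length, so it converges to an
interpolating $\theta_\infty$. Under $\theta_0^{(2)}$ we have $f(\theta_0)=0$,
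and the tangent kernel is that of $m/2$ independent neurons. Hence
$f_\lin(\ot_\infty)$ is the minimum-norm neural tangent interpolant of width
$m/2$. By the theorem of Montanari and Zhong, its excess risk is
$L_{\rm ridge}$ up to the stated error, and $L_{\rm ridge}=O(1)$ with high
probability. Let $t\to\infty$ in \eqref{eq:main} and use the triangle
inequality in $L^2$.
\end{proof}

\end{document}
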